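# Tight approximation results for min-max relative regret with interval scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear 0-1 optimization with nonnegative interval coefficients under the min-max relative regret criterion. Equivalently, we minimize the worst-case ratio between a solution and the optimum in hindsight. Let $R^*$ be the best possible ratio. If the deterministic problem is polynomially solvable, we find in polynomial time a solution with ratio at most $2R^*-1$ for maximization and at most $(R^*)^2$ for minimization. Unless $P=NP$, both guarantees are best possible over this class of problems at every value of $R^*$, and the shortest path, minimum spanning tree, minimum-cost assignment and minimum $s$-$t$ cut problems have no constant-factor approximation. For the knapsack problem with interval profits, interval weights and any fixed number of constraints, we give a polynomial-time approximation scheme for the ratio. With one constraint, the exponent of its running time is $O(1/\varepsilon)$, which is optimal under the Exponential Time Hypothesis.

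**Keywords:** relative regret; interval scenarios; knapsack problem; approximation; NP-hard.

## 1. Introduction

A decision maker who knows only a range for each profit or cost would like a solution that stays within a small factor of the optimum, whichever values materialize. This is the min-max relative regret criterion, one of the three standard criteria of robust discrete optimization [2]. With interval data, general algorithmic answers exist for the other two. Absolute robustness reduces to the worst scenario, and the midpoint scenario gives a 2-approximation for min-max regret [3]. We know of no corresponding result for relative regret.

Talla Nobibon and Leus [1] examine all three criteria for the knapsack problem with uncertain profits and weights. Their approximability results concern discrete scenarios, and they point out that complexity results do not carry over directly to intervals, where the scenario set is a Cartesian product. This paper determines how well the worst-case ratio can be approximated with interval scenarios, both for their problem and for polynomially solvable 0-1 problems in general.

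Write $R(X)\ge1$ for the worst-case ratio of a solution $X$, and $R^*$ for its minimum. All objective coefficients are nonnegative. We prove the following.

1. If the deterministic problem is polynomially solvable, one can find in polynomial time a solution with
$$R(X)\le 2R^*-1\quad\text{(maximization)},\qquad R(X)\le (R^*)^2\quad\text{(minimization)}.$$
It is optimal for a single scenario on the diagonal of the uncertainty box. The constraints may also be uncertain, provided one can optimize over the solutions that are always feasible and over those that are sometimes feasible (Theorem 4.3).
2. Both functions are exact thresholds. There are polynomially solvable problems for which improving either function at any point is NP-hard (Theorem 5.2).
3. For shortest path, minimum spanning tree, minimum-cost assignment and minimum $s$-$t$ cut, it is NP-hard to approximate the ratio or the relative regret within any constant (Theorem 5.4). In contrast, the ratio for *maximum*-weight spanning trees and assignments is 2-approximable by the first result.
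4. For the knapsack problem with interval profits, interval weights and a fixed number of constraints, the ratio has a polynomial-time approximation scheme (PTAS; Theorem 6.6). For one constraint, the exponent of the running time is optimal up to a constant factor under the Exponential Time Hypothesis (ETH; Theorems 6.3 and 6.4).

Section 2 defines the problems and Section 3 discusses earlier work. Section 4 proves the general upper bounds and Section 5 the lower bounds. Section 6 treats the knapsack problem, and Section 7 concludes.

## 2. Problem statement

Let $N=\{1,\dots,n\}$ be a set of items. A solution is a subset of $N$, and we write $c(X)=\sum_{i\in X}c_i$ for any vector $c$. A scenario specifies a profit or cost $v_i\in[l_i,u_i]$ for each item, where $0\le l_i\le u_i$ are rational. Independently of $v$, it also specifies the data of the constraints. Put $d_i=u_i-l_i$.

Let $K\ne\emptyset$ be the family of solutions that are feasible in every scenario, and let $H\supseteq K$ be the family of those feasible in at least one. With certain constraints, $K=H$. To make relative regret well defined, we assume that $l(X)>0$ for some $X\in K$ in a maximization problem, and that $l(Y)>0$ for all $Y\in H$ in a minimization problem.

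The *ratio* $R(X)$ of $X\in K$ is the least $r\ge1$ such that, for all $v$ and all $Y\in H$,
$$v(Y)\le r\,v(X)\quad\text{(maximization)},\qquad v(X)\le r\,v(Y)\quad\text{(minimization)}.$$
It is infinite if no such $r$ exists. We put $R^*=\min_{X\in K}R(X)$ and let $X^*$ be a minimizer. The maximum relative regret $\rho(X)$ equals $1-1/R(X)$ for maximization and $R(X)-1$ for minimization. Its minimum $\rho^*$ is therefore also attained by $X^*$.

The next lemma is the usual reduction to extreme scenarios; see [1, 4].

**Lemma 2.1.** *For $r\ge1$ and $X,Y\subseteq N$, the inequality $v(Y)\le r\,v(X)$ holds for all $v$ if and only if $l(Y)+d(Y\setminus X)\le r\,l(X)$. Consequently,*
$$R(X)=\frac{D(X)}{l(X)},\quad\text{where } D(X)=\max_{Y\in H}\,\{l(Y)+d(Y\setminus X)\}\qquad\text{(maximization)},\tag{1}$$
$$R(X)=\max_{Y\in H}\frac{l(X)+d(X\setminus Y)}{l(Y)}\qquad\text{(minimization)}.\tag{2}$$

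**Proof:** The coefficient of $v_i$ in $v(Y)-r\,v(X)$ is positive exactly when $i\in Y\setminus X$. The right-hand sides of (1) and (2) are at least 1 because $X\in H$. □

One linear optimization over $H$ decides whether $R(X)\le r$. For maximization, $D(X)=\max_{Y\in H}v^X(Y)$, where $v^X_i=l_i$ for $i\in X$ and $v^X_i=u_i$ otherwise. For minimization, the condition is $\min_{Y\in H}\{r\,l(Y)+d(X\cap Y)\}\ge u(X)$.

In the knapsack problem with $m$ constraints, the capacity is $b\in\mathbb Z_{\ge0}^m$, and the weight of item $i$ lies between vectors $w_i\le a_i$ in $\mathbb Z_{\ge0}^m$. This gives the problem
$$(\mathrm{ReKP}_m)\qquad \min_{X\in K}\frac{D(X)}{l(X)},\qquad K=\{X:a(X)\le b\},\quad H=\{Y:w(Y)\le b\}.$$
For $m=1$, the value $1/R(X)$ is the objective of problem ReKP in [1].

Section 7 of [1] replaces all weights by their upper bounds. This describes $K$ correctly, but the optimum in hindsight can use the lower weights. For two items with profit 1, weights in $[1,2]$ and $b=2$, we have $\rho^*=1/2$, whereas the upper weights alone give zero. We therefore keep both families.

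## 3. Literature review

Kouvelis and Yu [2] treat the three criteria systematically, and Aissi et al. [5] survey the min-max and min-max regret criteria. Kasperski and Zieliński [3] prove the midpoint guarantee for interval min-max regret, and Conde [6] extends it. Like their proofs, ours use the computed solution as a competitor of the optimal one. Recently, Kasperski and Zieliński [7] have proved constant inapproximability bounds for that criterion, including $4/3$ for assignment under the Unique Games Conjecture. Deineko and Woeginger [8] show that interval min-max regret knapsack is $\Sigma_2^p$-complete, and Grüne et al. [9] extend this to a large class of problems.

For relative regret with intervals, Averbakh [4] gives structural, algorithmic and complexity results. Mausser and Laguna [10] consider linear programs, and Coco et al. [11] develop an integer program and heuristics for shortest paths.

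The function $D$ resembles the objective of knapsack interdiction, in which a leader deletes items and a follower packs the remaining ones. Chen et al. [12] give a PTAS when the follower has one constraint, and Weninger [13] gives a faster constant-factor algorithm. Our scheme for $m=1$ follows [12] in guessing $O(1/\varepsilon)$ critical profit-to-weight ratios. With two follower constraints, interdiction is NP-hard to approximate within $4/3-\varepsilon$ [12]. Problem $\mathrm{ReKP}_m$ escapes this barrier because $K\subseteq H$, which forces $X^*$ to lie close to a computable solution.

## 4. Approximation by a single scenario

The ratio of the midpoint solution cannot be bounded by a finite function of $R^*$.

**Example 1.** *Exactly one of two items must be chosen. With profits $[0,3]$ and $[1,1]$, we have $R^*=3$, but the midpoint selects the first item, whose ratio is infinite. With costs $[1,2M]$ and $[M,M]$, where $M\ge2$, we have $R^*=2$, but the midpoint selects the second item, whose ratio is $M$.*

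The remedy is to move the scenario towards the lower bounds as the target ratio grows.

### 4.1 Maximization

**Theorem 4.1.** *Let $r\ge R^*$, and let $X$ maximize the profit $l+\frac{1}{2r}d$ over $K$. Then $R(X)\le2r-1$.*

**Proof:** Comparing $X$ with $X^*$ in the chosen scenario gives
$$d(X^*\setminus X)\le 2r\,l(X)-2r\,l(X^*)+d(X\setminus X^*).$$
Since $X\in H$, we also have
$$l(X)+d(X\setminus X^*)\le D(X^*)\le r\,l(X^*).$$
Together these give $d(X^*\setminus X)\le(2r-1)\,l(X)-r\,l(X^*)$. Every set $Y$ satisfies $Y\setminus X\subseteq(Y\setminus X^*)\cup(X^*\setminus X)$, so
$$D(X)\le D(X^*)+d(X^*\setminus X)\le(2r-1)\,l(X).$$
As $D(X)>0$, this implies $l(X)>0$, and (1) applies. □

### 4.2 Minimization

**Theorem 4.2.** *Let $r\ge R^*$, and let $X$ minimize the cost $l+\frac{1}{r+1}d$ over $K$. Then $R(X)\le r^2$.*

**Proof:** The choice of $X$, and formula (2) for $X^*$ with competitor $X$, give
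$$(r+1)\,l(X)+d(X\setminus X^*)\le(r+1)\,l(X^*)+d(X^*\setminus X),$$
$$l(X^*)+d(X^*\setminus X)\le r\,l(X).$$
Adding these inequalities yields $l(X)+d(X\setminus X^*)\le r\,l(X^*)$. By Lemma 2.1, $v(X)\le r\,v(X^*)$ for all $v$. Hence $v(X)\le r^2v(Y)$ for all $v$ and all $Y\in H$. □

### 4.3 The algorithm

Let $\varphi(r)=2r-1$ for maximization and $\varphi(r)=r^2$ for minimization. For $r\ge1$, let $X_r$ be an optimal solution over $K$ for the scenario in the corresponding theorem.

**Algorithm 1** Diagonal search

1. Scale $l$ and $u$ to integers. Set $U:=u(N)$, $LB:=1$, $UB:=U$ and $X:=X_U$.
2. While $UB-LB\ge1/(2U^4)$, set $r:=(LB+UB)/2$ and compute $X_r$. If $R(X_r)\le\varphi(r)$, set $UB:=r$ and $X:=X_r$. Otherwise, set $LB:=r$.
3. Return $X$.

**Theorem 4.3.** *Algorithm 1 returns $X\in K$ with $R(X)\le\varphi(R^*)$. It solves $O(\log(2U))$ deterministic problems with nonnegative coefficients over $K$ and $H$, and so runs in polynomial time whenever these problems are polynomially solvable.*

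**Proof:** By (1) and (2), every finite ratio is a fraction with numerator and denominator at most $U$. In particular, $R^*\le U$. By Theorems 4.1 and 4.2, the test can fail only if $r<R^*$. Thus $LB\le R^*$ and $R(X)\le\varphi(UB)$ hold throughout.

Since $\varphi'\le2U$ on $[1,U]$, we have $R(X)<\varphi(R^*)+U^{-3}$ at termination. The denominators of $R(X)$ and $\varphi(R^*)$ are at most $U$ and $U^2$, so a positive difference would be at least $U^{-3}$. □

In terms of relative regret, the guarantee is $\rho(X)\le2\rho^*/(1+\rho^*)$ for maximization and $\rho(X)\le\rho^*(2+\rho^*)$ for minimization.

## 5. Lower bounds

In this section the constraints are certain, so $K=H$.

### 5.1 A gap problem

We reduce from Label Cover.

**Instance:** A bipartite graph $(V_1,V_2,E)$, an alphabet $\Sigma=\{1,\dots,|\Sigma|\}$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices *satisfies* $e=(\alpha,\beta)$ if $\pi_e$ maps the label of $\alpha\in V_1$ to the label of $\beta\in V_2$.

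**Question:** Does some labeling satisfy all edges (YES), or does every labeling satisfy at most $\delta|E|$ edges (NO)?

For every fixed $\delta>0$, it is NP-hard to distinguish these two cases [14, 15].

Put $J=E\times\Sigma$ and $M=|E|$. We partition $J$ in two ways, into *blocks* $B_{\alpha\sigma}$ and into *groups* $G_{\beta\tau}$:
$$B_{\alpha\sigma}=\{(e,\sigma):e\ni\alpha\}\quad(\alpha\in V_1,\ \sigma\in\Sigma),\qquad G_{\beta\tau}=\{(e,\sigma):e\ni\beta,\ \pi_e(\sigma)=\tau\}\quad(\beta\in V_2,\ \tau\in\Sigma).$$
For fixed $\eta\in(0,1)$ and $k\ge2$, we use three notions.

- A *transversal* is the union of one block for each $\alpha\in V_1$. It has $M$ elements.
- A set is *sparse* if it has at most $\eta\deg(\beta)$ elements in each group $G_{\beta\tau}$.
- A *rainbow* is a set of $k$ elements from $k$ different groups of the same vertex $\beta$.

The next lemma is a form of the agreement-versus-disagreement property used by Feige [16].

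**Lemma 5.1.** *Let $\delta\le\min\{\eta^2,1/k\}$.*

*(a) In a YES instance, some transversal meets every sparse set in at most $\eta M$ elements and every rainbow in at most one element.*

*(b) In a NO instance, every transversal contains a sparse set of size at least $(1-\eta)M$, and also contains a rainbow.*

**Proof:** A labeling that satisfies all edges defines a transversal that meets at most one group of each $\beta$. This proves (a).

For (b), let $T$ be a transversal and put $c_{\beta\tau}=|T\cap G_{\beta\tau}|$, so that $\sum_\tau c_{\beta\tau}=\deg(\beta)$. Label $V_1$ according to $T$ and give each $\beta$ its best label. This shows that $\sum_\beta\max_\tau c_{\beta\tau}\le\delta M$.

Each $\beta$ has fewer than $1/\eta$ groups with $c_{\beta\tau}>\eta\deg(\beta)$. All such groups together contain at most $\delta M/\eta\le\eta M$ elements of $T$, and the rest of $T$ is sparse. If $T$ met at most $k-1$ groups of every $\beta$, then $\sum_\beta\max_\tau c_{\beta\tau}\ge M/(k-1)>\delta M$. So $T$ contains a rainbow. □

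### 5.2 Both guarantees are optimal

**Theorem 5.2.** *There are a polynomially solvable maximization problem and a polynomially solvable minimization problem with the following property. For all fixed rational $r>1$ and $\varepsilon>0$ with $r+\varepsilon<\varphi(r)-\varepsilon$, it is NP-hard to distinguish $R^*\le r+\varepsilon$ from $R^*\ge\varphi(r)-\varepsilon$.*

**Proof:** A linear function is optimized over the transversals by choosing the best block for each $\alpha$, and over the sparse sets by sorting each group. Both families below therefore admit polynomial-time linear optimization. We apply Lemma 5.1 with $\eta=\varepsilon/r^2$. Throughout, $T$ ranges over transversals and $W$ over sparse sets.

**1. Maximization.** Add two items $y,z$ to $J$. The feasible solutions are the sets
$$(J\setminus T)\cup\{y\}\qquad\text{and}\qquad W\cup\{z\}.$$
The profit intervals are $[1,1]$ for $y$, $[0,r]$ for $z$, and $[0,(r-1)/M]$ for each element of $J$.

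A solution containing $z$ has $l(X)=0$, so its ratio is infinite. For $X=(J\setminus T)\cup\{y\}$ we have $R(X)=D(X)$. In (1), a competitor containing $y$ has value at most $1+(r-1)=r$, while $W\cup\{z\}$ has value $r+(r-1)|W\cap T|/M$. Hence
$$R(X)=r+(r-1)\max_W|W\cap T|/M.$$
By Lemma 5.1, $R^*\le r+\varepsilon$ in a YES instance and $R^*\ge2r-1-\varepsilon$ in a NO instance.

**2. Minimization.** Add three items $y,z_1,z_2$ to $J$. The feasible solutions are the sets
$$T\cup\{y\}\qquad\text{and}\qquad(J\setminus W)\cup\{z_j\},\quad j=1,2.$$
The cost intervals are $[r,r]$ for $y$, $[1,r^2]$ for each $z_j$, and $[0,r(r-1)/M]$ for each element of $J$.

A solution containing $z_j$ has ratio at least $r^2$, as the competitor $J\cup\{z_{3-j}\}$ shows. Let $X=T\cup\{y\}$. In (2), a competitor containing $y$ gives at most $(r+r(r-1))/r=r$, while $(J\setminus W)\cup\{z_j\}$ gives $r+r(r-1)|W\cap T|/M$. Hence
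$$R(X)=r+r(r-1)\max_W|W\cap T|/M.$$
By Lemma 5.1, $R^*\le r+\varepsilon$ in a YES instance and $R^*\ge r^2-\varepsilon$ in a NO instance. □

Suppose that a polynomial-time algorithm for one of these problems guarantees $R(X)\le\psi(R^*)$, where $\psi$ is continuous and nondecreasing. Bounds on $R(X)$ can be tested in polynomial time, so $\psi\ge\varphi$ everywhere unless $P=NP$. In particular, 2 is the best constant factor for the ratio in maximization.

### 5.3 Network problems

The problems in Theorem 5.2 were designed for the reduction. We now show that an unbounded loss also occurs for the classical minimization problems. Parallel edges are allowed, and *assignment* means perfect matching in a bipartite graph.

Our instances have $n$ items of four kinds:

| kind | unit | toll | core | trap |
|---|---|---|---|---|
| cost interval | $[1,1]$ | $[n,n]$ | $[0,n^2]$ | $[0,n^4]$ |

Traps are too risky for the decision maker, and tolls are too expensive for the competitor. The two are thus confined to different subproblems. For a solution $X$ with set of core items $C(X)$, define
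$$\kappa(X)=\max\{|C(X)\setminus Y|/l(Y):Y\text{ is a toll-free solution}\}.$$

**Lemma 5.3.** *Suppose that every solution contains a unit, that a toll-free solution exists, and that each trap is avoided by some toll-free solution. Then $R(X)\ge n^3$ if $X$ contains a trap. Otherwise,*
$$n^2\kappa(X)\le R(X)\le n^2(\kappa(X)+1).$$

**Proof:** A toll-free $Y$ has $1\le l(Y)\le n$. If it avoids a trap of $X$, the quotient in (2) is at least $n^4/n$.

Now let $X$ be trap-free, so that $l(X)\le n^2$ and $u(X)\le n^3$. If $Y$ contains a toll, the quotient is at most $n^3/n$. Otherwise it equals $(l(X)+n^2|C(X)\setminus Y|)/l(Y)$. □

**Theorem 5.4.** *For each of the shortest path, minimum-cost assignment, minimum $s$-$t$ cut and minimum spanning tree problems with interval costs, it is NP-hard to approximate $R^*$ or $\rho^*$ within any constant factor.*

**Proof:** For the first three problems, fix $k$ and apply Lemma 5.1. There are polynomially many rainbows, and we may assume that there is at least one. Create a core edge with two new endpoints for each pair $(j,Q)$, where $Q$ is a rainbow and $j\in Q$. We say that this edge *belongs* to the block of $j$ and to $Q$. Note that $n\ge k$.

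For paths and cuts, we construct graphs that satisfy the hypotheses of Lemma 5.3 and have two further properties.

(i) Each trap-free solution contains all core edges belonging to the blocks of some transversal. For each transversal, some trap-free solution has exactly these core edges.

(ii) A toll-free solution omits the core edges of some set $\mathcal Q$ of rainbows, contains all other core edges, and has $l(Y)=1+|\mathcal Q|$. Every set $\mathcal Q$ occurs.

In a YES instance, some trap-free $X$ then has $\kappa(X)\le1$, so $R^*\le2n^2$. In a NO instance, every trap-free $X$ contains all $k$ core edges of some rainbow $Q$. Taking $\mathcal Q=\{Q\}$ gives $\kappa(X)\ge k/2$, so $R^*\ge kn^2/2$. Since $k$ is arbitrary, the claim follows for $R^*$ and for $\rho^*=R^*-1$.

**1. Shortest path.** Join the source to a vertex $o$ by a unit edge. Between $o$ and the sink $t$, build two series-parallel networks that share only $o$, $t$ and the core edges with their endpoints.

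The first network has one stage for each $\alpha\in V_1$, and the stages are in series. A stage has one parallel branch for each block of $\alpha$. The branch runs through the core edges of that block, and all its connecting edges are tolls.

The second network has one stage for each rainbow $Q$, with two branches. One branch runs through the core edges of $Q$, and all its connecting edges are traps. The other consists of a trap followed by a unit.

After the first edge, the trap-free paths are exactly the paths of the first network, and the toll-free paths are exactly those of the second. This gives (i) and (ii). Each trap is avoided by taking the other branch of its stage. The argument also holds if both networks are oriented towards $t$.

**2. Assignment.** Apply the standard transformation to this directed instance. Give each vertex except the sink a left copy, and each vertex except the source a right copy. Turn the arcs into edges, and join the two copies of each inner vertex at cost $[0,0]$.

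A perfect matching encodes a source-sink path together with disjoint cycles, and every path is encoded without cycles. Deleting the cycles increases the cost in no scenario. Hence $R^*$ is unchanged.

**3. Minimum cut.** For each $\alpha\in V_1$, take vertices $s=c_{\alpha,0},c_{\alpha,1},\dots,c_{\alpha,|\Sigma|}=t$. For each rainbow $Q$, take a vertex $z_Q$. Add the unit edges $st$ and $z_Qt$. If the core edge $xy$ belongs to $B_{\alpha\sigma}$ and to $Q$, add the traps $xc_{\alpha,\sigma-1}$ and $yc_{\alpha,\sigma}$, and the tolls $xs$ and $yz_Q$.

A trap-free cut contains the core edges of $B_{\alpha\sigma}$ exactly when it separates $c_{\alpha,\sigma-1}$ from $c_{\alpha,\sigma}$. This gives (i). A toll-free cut contains either the core edges of $Q$ or the edge $z_Qt$, according to the side of $z_Q$. This gives (ii).

Finally, consider toll-free cuts with all $z_Q$ on the side of $t$. Placing all inner vertices $c_{\alpha,\sigma}$ with $s$ avoids the traps at the endpoints $x$. Placing them with $t$ avoids the traps at the endpoints $y$.

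**4. Spanning tree.** We reduce from Set Cover, which is NP-hard to approximate within any constant [17]. The construction is related to that for minimum label spanning trees [18].

Take a root with a pendant unit edge. For each set $g$, add a cycle of core edges through the root and new vertices $(e,g)$, one for each element $e\in g$. For each element $e$, join the vertices $(e,g)$ by a path of tolls. There are no traps.

A toll-free spanning tree omits one arbitrary edge of each cycle and has $l(Y)=1$. Thus $\kappa(X)$ is the number of cycles on which $X$ has an edge. The corresponding sets form a cover, because $X$ connects the vertices of each element to the root. Conversely, the cycles of a cover, the tolls and the unit edge together contain a spanning tree.

If the smallest cover has size $c\ge1$, Lemma 5.3 gives $n^2c\le R^*\le n^2(c+1)$. A constant-factor approximation of $R^*$ or $R^*-1$ would therefore give one for Set Cover. □

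## 6. Knapsack with uncertain profits and weights

For fixed $m$, Theorem 4.3 applies to $\mathrm{ReKP}_m$ in pseudo-polynomial time. A multiplicative guarantee on $\rho$ is impossible in polynomial time unless $P=NP$, because with degenerate intervals it would solve the knapsack problem exactly. We show that $R(X)\le(1+\varepsilon)R^*$ can be achieved. This also gives $\rho(X)\le\rho^*+\varepsilon$.

### 6.1 Big and small items

Computing $D(X)$ is a deterministic knapsack problem. It has a fully polynomial-time approximation scheme (FPTAS) for $m=1$ and a PTAS for fixed $m$ [19, 20]. It therefore suffices to list candidates, one of which is feasible and has ratio at most $(1+O(\varepsilon))R^*$. To *guess* an object means to try all its possible values, and we analyze the correct guess. We assume that $1/\varepsilon\ge4$ is an integer.

Scale the profits to integers and discard the items with $u_i=0$. Put $D^*=D(X^*)$ and $L^*=l(X^*)$. Guess powers of two $\Delta$ and $L$ with $\Delta/2<D^*\le\Delta$ and $L/2<L^*\le L$. Define $p_i=\min\{1,u_i/\Delta\}$.

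**Lemma 6.1.** *One can compute in polynomial time a set $X^0$ with $p(X^0\setminus X^*)\le1$ and $p(X^*\setminus X^0)\le m+1$.*

**Proof:** Take a basic optimal solution of $\max\{\sum p_ix_i:\sum a_ix_i\le b,\ 0\le x\le1\}$, and let $X^0=\{i:x_i=1\}$. At most $m$ variables are fractional, so $p(X^0)\ge p(X^*)-m$. Since $X^0\in K\subseteq H$, we have $u(X^0\setminus X^*)\le D^*\le\Delta$. This is the first inequality, and the second follows. □

For $\delta\in(0,1)$, the sets $X^0$ and $X^*$ thus differ in at most $(m+2)/\delta$ items with $p_i>\delta$. We can guess $X^*$ on these items, even when it contains many of them.

Below, $N$ is partitioned into a set $B$ of *big* items and a set $P$ of *small* items, with $p_i=u_i/\Delta\le\delta$ on $P$. For $c,\mu\in\mathbb R^m_{\ge0}$, define
$$G_X(c)=\max\Big\{\sum_{i\in P}v^X_iy_i:\sum_{i\in P}w_iy_i\le c,\ 0\le y\le1\Big\},\qquad\Phi_\mu(X)=\sum_{i\in P}(v^X_i-\mu\cdot w_i)^+.$$
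By linear programming duality, $G_X(c)$ is the minimum of $\mu\cdot c+\Phi_\mu(X)$ over $\mu\ge0$. This function is linear on each cell of the arrangement of the hyperplanes $\mu\cdot w_i=l_i$, $\mu\cdot w_i=u_i$ and $\mu_j=0$. Let $\mathcal M$ be the set of nonnegative vertices of that arrangement. It does not depend on $X$ or $c$, it has at most $(2n+m)^m$ elements, and
$$G_X(c)=\min_{\mu\in\mathcal M}\{\mu\cdot c+\Phi_\mu(X)\}.\tag{3}$$

**Lemma 6.2.** *We have $G_{X^*}(b)\le D^*+m\delta\Delta$. If $X\cap B=X^*\cap B$ and $G_X(c)\le G_{X^*}(c)+\gamma$ for all $0\le c\le b$, then $D(X)\le D^*+\gamma+m\delta\Delta$.*

**Proof:** Let
$$\tilde D(X)=\max\{v^X(Y)+G_X(b-w(Y)):Y\subseteq B,\ w(Y)\le b\}.$$
This is a relaxation of $D(X)$, and rounding down a basic solution loses at most $m$ small items. So $D(X)\le\tilde D(X)\le D(X)+m\delta\Delta$ for every $X$. Taking $Y=\emptyset$ gives the first claim. The hypotheses of the second claim give $\tilde D(X)\le\tilde D(X^*)+\gamma$. □

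### 6.2 One constraint

We write $|I|$ for the input length.

**Theorem 6.3.** *For $\mathrm{ReKP}_1$, a solution with $R(X)\le(1+\varepsilon)R^*$ can be computed in time $n^{O(1/\varepsilon)}|I|^{O(1)}$.*

**Proof:** If $n\le1/\varepsilon$, enumerate all solutions. Otherwise, let $\delta=\varepsilon$ and $B=\{i:p_i>\varepsilon\}$, and guess $X^*\cap B$ using Lemma 6.1.

The function $G_{X^*}$ is continuous and nondecreasing on $[0,b]$, with values in $[0,(1+\varepsilon)\Delta]$. Put $k=1/\varepsilon+1$. For $j=1,\dots,k$, let $c_j$ be the largest $c\le b$ with $G_{X^*}(c)\le G_{X^*}(0)+j\varepsilon\Delta$. For every $c\in[0,b]$ there is then a $j$ with
$$c\le c_j\quad\text{and}\quad G_{X^*}(c_j)\le G_{X^*}(c)+\varepsilon\Delta.\tag{4}$$
Guess multipliers $\mu_j\in\mathcal M$ that attain (3) for $X^*$ at $c_j$. The numbers $c_j$ themselves are needed only in the analysis. Note that $\Phi_{\mu_j}(X^*)\le2\Delta$.

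Each small item contributes one of two nonnegative terms to $\Phi_{\mu_j}$, according to whether it is selected. Round these terms down to multiples of $\varepsilon\Delta/n$, and round each $l_i$ down to a multiple of $\varepsilon L/n$. Every subset of $P$ now has a vector of $k+1$ rounded sums. For each such vector bounded by $(2\Delta,\dots,2\Delta,L)$, dynamic programming over the items finds a subset of least upper weight that attains it. There are at most $(2n/\varepsilon+1)^{k+1}$ vectors. Adding $X^*\cap B$ to these subsets gives the candidates.

Let $X$ be the candidate with the same vector as $X^*\cap P$. Then
$$a(X)\le a(X^*)\le b,\qquad l(X)\ge L^*-\varepsilon L,\qquad\Phi_{\mu_j}(X)\le\Phi_{\mu_j}(X^*)+\varepsilon\Delta\quad\text{for all } j.$$
For $c$ and $j$ as in (4),
$$G_X(c)\le\mu_jc_j+\Phi_{\mu_j}(X)\le G_{X^*}(c_j)+\varepsilon\Delta\le G_{X^*}(c)+2\varepsilon\Delta.$$
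Lemma 6.2 gives $D(X)\le D^*+3\varepsilon\Delta$. Hence $R(X)\le\frac{1+6\varepsilon}{1-2\varepsilon}R^*$, and rescaling $\varepsilon$ completes the proof. □

For the lower bound we use $k$-Subset Sum, in the spirit of Kulik and Shachnai [21].

**Instance:** Positive integers $s_1,\dots,s_n$, $t$ and $k$.

**Question:** Is there a set $O$ of $k$ indices with $s(O)=t$?

This problem is NP-hard, and it is W[1]-hard with parameter $k$ [22]. Under ETH it cannot be solved in time $n^{o(k)}$, even for numbers with $O(k\log n)$ bits [23].

**Theorem 6.4.** *Problem $\mathrm{ReKP}_1$ has no FPTAS unless $P=NP$. It has no approximation scheme with running time $f(\varepsilon)|I|^{O(1)}$ unless $FPT=W[1]$, and none with running time $|I|^{o(1/\varepsilon)}$ under ETH.*

**Proof:** Pad the instance with copies of $t+1$ so that $n\ge2k+1$. Put
$$C=t+\sum_is_i,\qquad b=\sum_i(3C-s_i)-(3kC-t),$$
so that $b>(3k+2)C$. Create the following items.

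- Item $i\le n$ has profit in $[0,1]$ and weight in $[C+s_i,\,3C-s_i]$.
- Item $z$ has profit in $[0,1]$ and weight $a_z=b-(kC+t-1)>t$.
- Item $y$ has profit 1 and weight 0.

A solution $X$ with finite ratio contains $y$. Then $R(X)-1$ is the largest number of items outside $X$ that fit together at their lower weights. With $O=\{1,\dots,n\}\setminus X$, the solution $X$ belongs to $K$ if and only if
$$3C|O|-s(O)\ge3kC-t+a(X\cap\{z\}).$$
This forces $|O|\ge k$. If $|O|>k$, then any $k+1$ items of $O$ fit, and $R(X)\ge k+2$.

If $|O|=k$, then $X\in K$ means that $z\notin X$ and $s(O)\le t$. In this case $O$ fits at the lower weights, and $O\cup\{z\}$ fits exactly when $s(O)\le t-1$.

Thus $R^*=k+1$ for a YES instance and $R^*\ge k+2$ otherwise. Accuracy $\varepsilon=1/(k+2)$ distinguishes the two cases. □

### 6.3 General case

For $m\ge2$, the residual capacities are not totally ordered, and the argument for (4) fails. We instead control $\Phi_\mu$ for all $\mu\in\mathcal M$ at once.

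Say that a family of sets has *order* $h$ if its members have at most $(k+1)^h$ distinct intersections with any set of $k$ items. We use two standard facts [24, 25].

- Open halfspaces through the origin in $\mathbb R^e$ define a family of order $e$.
- For every family of order $h$, probability distribution on the items and $\eta>0$, there is a multiset of items, of size depending only on $h$ and $\eta$, in which the relative frequency of each member of the family is within $\eta$ of its probability.

The next lemma combines the bitwise rounding of Beck and Spencer [26] with the usual discrepancy bound for families of bounded order.

**Lemma 6.5.** *For all $h$, $Q$ and $\eta\in(0,1)$ there is $\delta_0>0$ with the following property. Suppose we are given an explicitly listed family of order $h$ on $P$, rational numbers $0<q_i\le\delta_0$, and a rational $x\in[0,1]^P$ with $\sum_iq_i\min\{x_i,1-x_i\}\le Q$. Then we can compute in polynomial time a set $Z\subseteq\{i:x_i>0\}$ such that every member $S$ of the family satisfies*
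$$\Big|q(Z\cap S)-\sum_{i\in S}q_ix_i\Big|\le\eta.$$

**Proof:** Treat the items with $x_i>1/2$ separately, by rounding $1-x_i$. It then suffices to achieve error $\eta/2$ when the mass $\sum q_ix_i$ is at most $Q$. Add the whole ground set to the family, which raises the order to at most $h+1$. Round each $x_i$ down to $O(\log(n/\eta))$ binary digits, with total error at most $\eta/4$.

If a fractional $x_i$ has lowest nonzero bit $2^{-t}$, call $q_i2^{-t}$ its *step*. Adding or subtracting this bit keeps $x_i$ in $[0,1]$, and it either makes $x_i$ integral or at least doubles its step. Integral values are never changed.

Let $\lambda$ run through the powers of two in increasing order, starting below all steps and ending with the largest power that is at most $\delta_0$. We maintain that, at the start of stage $\lambda$, all steps exceed $\lambda/2$ and the mass is at most $Q+1$. The number $k$ of items with step at most $\lambda$ is then at most $2(Q+1)/\lambda$.

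Add or subtract the lowest bits of these $k$ items with independent random signs. By Hoeffding's inequality and a union bound, with probability at least $1/2$ no sum $\sum_{i\in S}q_ix_i$ changes by more than
$$\lambda\sqrt{2k\ln\big(4(k+1)^{h+1}\big)}=O\big(\sqrt{\lambda\log(1/\lambda)}\big).$$
The implied constant depends only on $h$ and $Q$. Signs achieving a bound of this order are found deterministically by the method of pessimistic estimators [27].

The errors of all stages add up to $O(\sqrt{\delta_0\log(1/\delta_0)})$, which is at most $\eta/4$ for small $\delta_0$. This also maintains the bound on the mass. Since no step exceeds $\delta_0/2$, all values are integral after the last stage. □

**Theorem 6.6.** *For every fixed $m$, problem $\mathrm{ReKP}_m$ has a PTAS.*

**Proof:** Put $\eta=\varepsilon/(m+2)$, and take $\delta_0$ from Lemma 6.5 with $h=4m+4$ and $Q=m+4$. Let $\delta=\min\{\delta_0/2,\varepsilon/m\}$ and
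$$B=\{i:p_i>\delta\ \text{ or }\ l_i>\delta L\}.$$
The set $X^*$ contains at most $1/\delta$ items with $l_i>\delta L$. Together with Lemma 6.1, this lets us guess $X^*\cap B$ in polynomial time.

For $i\in P$, define $q_i=p_i+l_i/L\le\delta_0$ and
$$g^\mu_i=\frac{(u_i-\mu\cdot w_i)^+-(l_i-\mu\cdot w_i)^+}{\Delta}=\frac{\min\{d_i,(u_i-\mu\cdot w_i)^+\}}{\Delta}\in[0,p_i].$$
Then
$$\Phi_\mu(X)=\Phi_\mu(\emptyset)-\Delta\,g^\mu(X\cap P).\tag{5}$$

Let $\mathcal S$ consist of the sets $\{i\in P:f_i>\tau p_i\}$ and $\{i\in P:f_i>\tau q_i\}$ for $\tau\ge0$. Here $f$ is one of the vectors $g^\mu$ with $\mu\in\mathcal M$, the vector $l/L$, or the vector $a^j$ of upper weights in constraint $j$. This family can be listed in polynomial time.

On $P$, the numbers $p_i$, $q_i$ and $d_i$ are linear functions of the point $(l_i,u_i,w_i,a_i)\in\mathbb R^{2m+2}$. Each member of $\mathcal S$ is therefore cut out by at most two open halfspaces through the origin. So $\mathcal S$ has order $4m+4$.

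**Step 1: estimating $X^*$ for all multipliers.** Let $A$ be either $(X^*\setminus X^0)\cap P$ or $(X^0\setminus X^*)\cap P$. By Lemma 6.1, $p(A)\le m+1$. If $A\ne\emptyset$ and $i\in A$ is drawn with probability $p_i/p(A)$, then
$$g^\mu(A)=p(A)\int_0^1\Pr[\,g^\mu_i>\tau p_i\,]\,d\tau.$$
Put $\eta'=\eta/(4m+8)$. Guess $p(A)$ to within $\eta'$, and guess a multiset of constant size that approximates all these probabilities to within $\eta'$. This determines $g^\mu(A)$ to within $(m+2)\eta'=\eta/4$, simultaneously for all $\mu$.

Since $g^\mu(X^0\cap P)$ is known, we obtain $g^\mu(X^*\cap P)$ to within $\eta/2$. Subtracting $\eta/2$ gives numbers $\gamma_\mu$ with
$$g^\mu(X^*\cap P)-\eta\le\gamma_\mu\le g^\mu(X^*\cap P)\qquad(\mu\in\mathcal M).$$

**Step 2: a linear program.** Let $x^0$ be the incidence vector of $X^0$. We solve the following program over $x\in[0,1]^P$; it is linear because $x^0$ is a 0-1 vector.
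$$\begin{aligned}\max\quad&\textstyle\sum_i l_ix_i\\ \text{s.t.}\quad&\textstyle\sum_i a_ix_i\le b-a(X^*\cap B),\\ &\textstyle\sum_i g^\mu_ix_i\ge\gamma_\mu\qquad\forall\mu\in\mathcal M,\\ &\textstyle\sum_i p_i|x_i-x^0_i|\le m+2,\\ &\textstyle\sum_i l_ix_i\le L.\end{aligned}$$
The incidence vector of $X^*\cap P$ is feasible, so an optimal $x$ has $l\cdot x\ge l(X^*\cap P)$. The last two constraints give $\sum_iq_i\min\{x_i,1-x_i\}\le m+3$.

**Step 3: rounding within the capacities.** We use a shifting argument, as in linear grouping [28]. For each constraint $j$, start from $x$ and lower its coordinates to zero in nonincreasing order of $a^j_i/q_i$. Stop, possibly in the middle of a coordinate, when $q\cdot x$ has dropped by $\eta$ or the vector is zero. Let $x'$ be the coordinatewise minimum of the $m$ resulting vectors.

Then $q\cdot(x-x')\le m\eta\le1$, so Lemma 6.5 applies to $x'$ and $\mathcal S$. Let $Z$ be its output, and put $X=Z\cup(X^*\cap B)$.

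Consider $S=\{i:a^j_i>\tau q_i\}$, which is an initial segment of the order for constraint $j$. Either $x'$ vanishes on $S$, in which case $Z\cap S=\emptyset$, or $\sum_Sq_ix'_i\le\sum_Sq_ix_i-\eta$. In both cases, $q(Z\cap S)\le\sum_Sq_ix_i$. Integration over $\tau\ge0$ gives $a^j(Z)\le a^j\cdot x$. Hence $X\in K$.

**Step 4: the ratio.** For $f=g^\mu$ or $f=l/L$ we have $0\le f\le q$, and so
$$f(Z)=\int_0^1q\big(Z\cap\{i:f_i>\tau q_i\}\big)\,d\tau\ge f\cdot x'-\eta\ge f\cdot x-(m+1)\eta.$$
It follows that $l(X)\ge L^*-\varepsilon L$ and that $g^\mu(Z)\ge g^\mu(X^*\cap P)-\varepsilon$ for all $\mu\in\mathcal M$. By (5) and (3), $G_X(c)\le G_{X^*}(c)+\varepsilon\Delta$ for all $c$. Lemma 6.2 now gives $D(X)\le D^*+2\varepsilon\Delta$. Therefore $R(X)\le\frac{1+4\varepsilon}{1-2\varepsilon}R^*$. □

Table 1 collects the results.

| Deterministic problem | Polynomial-time bound on $R(X)$ | Lower bound |
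|---|---|---|
| Polynomially solvable maximization | $2R^*-1$ | Tight over the class |
| Polynomially solvable minimization | $(R^*)^2$ | Tight over the class |
| Minimum-cost path, tree, assignment, $s$-$t$ cut | $(R^*)^2$ | No constant factor |
| Knapsack, one constraint | $(1+\varepsilon)R^*$, exponent $O(1/\varepsilon)$ | No exponent $o(1/\varepsilon)$ under ETH |
| Knapsack, fixed number of constraints | $(1+\varepsilon)R^*$ | No FPTAS |

Table 1: Approximability of the worst-case ratio with interval scenarios, assuming $P\ne NP$. In the last two rows, both profits and weights are uncertain.

## 7. Summary and conclusions

We have determined the best polynomial-time guarantees for interval relative regret over the class of polynomially solvable 0-1 problems, assuming $P\neq NP$. They are $2R^*-1$ for maximization and $(R^*)^2$ for minimization, and a single scenario attains each of them. For the four classical network problems, no constant factor is possible, although their min-max regret versions are 2-approximable. For the knapsack problem of [1], with uncertainty in both profits and weights, the ratio has a PTAS, and this remains true for any fixed number of constraints.

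The approximation schemes are of theoretical interest only. Algorithm 1 needs just a deterministic solver and could supply starting solutions for the scenario-relaxation method of [1], but we have not tested it. Two questions remain open. The first is the exact threshold for each individual network problem, where our lower bounds do not reach $(R^*)^2$. The second is whether $\mathrm{ReKP}_1$ with certain weights has a scheme with running time $f(\varepsilon)|I|^{O(1)}$, since the proof of Theorem 6.4 uses both kinds of uncertainty.
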